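# Beyond double robustness in partially nested trial designs: consistent estimation when neither nuisance function can be learned

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a partially nested trial design, data on non-randomized trial-eligible individuals are collected for only part of the trial. The augmented weighting estimator proposed for this design is consistent when either the outcome model or the weight model is correct. We replace this sufficient condition by one that is necessary and sufficient. Suppose that outcomes and weights are bounded, the covariate distribution is unrestricted, and the outcome regression and weight function lie in one of finitely many pairs of function classes. Then uniformly consistent estimation is possible if and only if each pair has finite mutual fat-shattering dimension at every scale. This can hold when neither function can be learned. For ordered lists of pairs, which include the usual doubly robust model, we construct an augmented weighting estimator with error of order $n^{-1/2}+\delta_n\log^3 n$, where $\delta_n$ is a second-order quantity determined by the mutual dimension. Apart from the logarithmic factor, no better bound in terms of that dimension is possible. As an example, root-$n$ estimation is possible when the outcome model is correct only above an unknown covariate threshold and the weight model only below it.

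## INTRODUCTION

A trial is partially nested when baseline data on non-randomized trial-eligible individuals are available for one part of it, such as its first phase, but not for the remainder. Robertson et al. [1], motivated by the Necrotizing Enterocolitis Surgery Trial (NEST), identified counterfactual means in the population underlying the nested part. They also gave a doubly robust [2] estimator, which is consistent if either the outcome model or the models determining the weights are correct. Some restriction on these two nuisance functions is unavoidable [3]. We ask exactly how much is needed.

Existing guarantees measure the two functions separately. Cross-fitting gives root-$n$ inference when the product of their estimation errors is small [4], and higher-order corrections do better under smoothness [5]. Balancing and debiasing methods allow one function to be very complex if the other is simple [6–8]. Recent work obtains such improvements for general black-box learners [9–11]. As far as we know, all of these results require that at least one function can be learned.

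The closest work to ours comes from learning theory. Hu and Peale [12] introduced the mutual fat-shattering dimension of two classes. They showed that, when the regression lies in the first class, this dimension governs the sample size needed to find a predictor whose errors are nearly uncorrelated with every member of the second. Kim et al. [13] showed that such predictors transport to target populations. Together, these results point to consistency for a single pair of classes with finite mutual dimension. They do not give a root-$n$ rate, cover the union models of double robustness, or show that the condition is necessary for estimating a single mean with target data in hand.

Here, we prove that finite mutual dimension characterizes uniformly consistent estimation for every finite union of pairs of classes. For ordered unions, we obtain a second-order error bound, show that it is sharp up to logarithms, and recover the usual influence function when both nuisance functions can be learned. We illustrate the results with models in which neither can be.

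## STUDY DESIGN, DATA, ESTIMANDS

**Study design and data:** We use the notation of [1]. The covariates are $X$, the treatment is $A$, and the outcome is $Y$. Trial participants have $S=1$. Individuals in the nested part have $P=0$ and the others have $P=1$. In NEST, these parts were the first and second phases of enrollment. Treatment and outcome data are used only when $S=1$.

**Sampling properties:** An individual is sampled, written $D=1$, exactly when $P=0$ or $S=1$. We take the data to be $n\ge3$ independent draws of $(X,P,S,SA,SY)$ given $D=1$. The sizes of the two parts are therefore random.

**Estimands:** Fix a treatment $a$ with counterfactual outcome $Y^a$. The estimand is $\mathrm E[Y^a\mid P=0]$. Error bounds for average treatment effects follow by subtraction.

## IDENTIFICATION ANALYSIS

**Identification:** Conditions A1–A5 of [1] are consistency, mean exchangeability and positivity of treatment in the trial, mean exchangeability between the trial and the target population, and positivity of participation. Under them, [1] shows that the estimand equals

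$$\psi=\mathrm E[g(X)\mid P=0],\qquad g(x)=\mathrm E[Y\mid X=x,S=1,A=a].$$

The associated weight function is

$$w(x)=\frac{\Pr[P=0\mid X=x,D=1]}{\Pr[S=1\mid X=x,D=1]\,\Pr[A=a\mid X=x,S=1]}.$$

Under their further conditions A4$^\dagger$ and A6, $\psi$ also equals $\mathrm E[Y^a]$, so our upper bounds apply to that estimand too.

**Model conditions:** Fix constants $B\ge2$ and $\kappa>0$.

*B1. Bounded outcome:* $0\le Y\le1$.

*B2. Non-negligible nested part:* $\Pr[P=0\mid D=1]\ge\kappa$.

*B3. Candidate classes:* $(g,w)\in\mathcal G_k\times\mathcal W_k$ for some unknown $k\le K$. The $\mathcal G_k$ are known nonempty classes of $[0,1]$-valued functions, and the $\mathcal W_k$ are known nonempty classes of $[0,B]$-valued functions.

Some results use one more condition.

*B4. Ordered list:* $\mathcal G_1\subseteq\dots\subseteq\mathcal G_K$ and $\mathcal W_1\supseteq\dots\supseteq\mathcal W_K$.

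Let $R_n=\inf_{\widehat\psi}\sup\mathrm E|\widehat\psi-\psi|$, where the supremum is over all laws satisfying B1–B3. Constants $C$ depend only on $B$ and $\kappa$. As is usual with abstract function classes, we assume that the selections from them made below are measurable.

**Reasoning about the model conditions:** Double robustness is the case $K=2$ in which $\mathcal G_1$ and $\mathcal W_2$ are the working models, while $\mathcal W_1$ and $\mathcal G_2$ contain all functions with the permitted range. This list satisfies B4. No condition is imposed on the covariate distribution.

**Mutual dimension:** A class *$\alpha$-shatters* a finite set if there are levels $r(x)$ such that, for every subset, some member of the class is at least $r+\alpha$ on the subset and at most $r$ on the rest of the set. We call a class *learnable* if, for each $\alpha>0$, the sets it $\alpha$-shatters have bounded size. This is the standard condition for distribution-free regression [14].

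Let $d(\alpha,\beta)$ be the supremum of the sizes of sets that, for some $k$, are both $\alpha$-shattered by $\mathcal G_k$ and $\beta$-shattered by $\mathcal W_k$. Up to a scaling convention, this is the dimension of [12], maximized over $k$. It is nonincreasing in both arguments. Define the *critical product*

$$\delta_n=\sup\left\{\alpha\beta:\ 0<\alpha,\beta\le1,\ \ d(\alpha,\beta)\ge2n\max(\alpha,\beta)^2\right\},\tag{1}$$

with $\sup\emptyset=0$.

## ESTIMATION AND INFERENCE

**Consistency:** Our first result is the exact replacement for the requirement that one working model be correct.

**Theorem 1.** *Consider the model B1–B3.*

*(i) For every $\epsilon\in[1/n,1]$,*

$$R_n\le C\left[\epsilon+\sqrt{\frac{\{d(\epsilon,\epsilon)+1\}\log^2n+\log K}{n}}\right].$$

*(ii) If $d(\alpha,\beta)=\infty$ for some $\alpha,\beta\in(0,1]$, and $\kappa\le\beta/6$, then $R_n\ge\alpha\beta/(4B)$ for every $n$.*

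*Thus, for fixed classes, $R_n\to0$ for every $\kappa>0$ if and only if $d(\alpha,\beta)<\infty$ for all $\alpha,\beta>0$.*

The idea is that, on any sample, $(g,w)$ has a short description giving one of the two functions approximately at each point. Which function is given can depend on both the point and the pair. We construct these descriptions in Appendix A, prove (i) in Appendix B, and prove (ii) in Appendix E.

**Reduction to two samples:** Toss a fair coin for each individual. On heads, keep the individual if $S=1$ and $A=a$, and set $T=1$. On tails, keep the individual if $P=0$, and set $T=0$. Among those kept,

$$\Pr[T=1\mid X]=\pi(X):=\frac1{1+w(X)},\qquad \mathrm E[Y\mid X,T=1]=g(X),$$

and $\mathrm E[g(X)\mid T=0]=\psi$.

We identify functions with their vectors of values on the kept individuals and multiply vectors coordinatewise. Write

$$\langle f,h\rangle=n^{-1}\sum_{i\ \mathrm{kept}}f_ih_i,\qquad \|f\|^2=\langle f,f\rangle.$$

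**Augmented weighting estimator:** Assume B4. A second fair coin puts each kept individual in a learning fold, coded $(L,M)=(2,0)$, or a main fold, coded $(L,M)=(0,2)$.

Let $\delta=4^{-J}$, with integer $J\ge1$, be the smallest such number satisfying

$$\delta\ge8\{\delta_n+n^{-1}\log(eK)\}\log^2n.\tag{2}$$

If there is none, the bounds below are trivial and we report $1/2$. Put $t_j=2^j\sqrt\delta$ for $0\le j\le J$. Appendix C constructs finite families of vectors $\Phi_0,\dots,\Phi_J,\mathcal H$ from the kept covariates, and specifies constants $\lambda,\lambda'$ depending only on $B$.

Choose a pilot weight function $w'$, an outcome function $u$, and a final weight function $v$, in that order, such that for all $j$, $\phi\in\Phi_j$, and $h\in\mathcal H$,

$$|\langle\phi h,\ LT-M/(1+w')\rangle|\le\lambda t_j\|\phi\|,\tag{3}$$

$$|\langle\phi,\ LTY-Mu/(1+w')\rangle|\le\lambda't_j\|\phi\|,\tag{4}$$

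$$|\langle\phi,\ M(1-T-Tv)\rangle|\le\lambda t_j\|\phi\|.\tag{5}$$

Each function is taken from the smallest class in its list that contains a solution. If none does, use a fixed member. Each choice may use only the covariates, the fold labels, and the quantities in its own constraints. Hence $u$ does not use $T$ or $Y$ from the main fold, and $v$ does not use any outcomes. The estimator is

$$\widehat\psi_{\rm aug}=\frac{\langle M,\ (1-T)u+Tv(Y-u)\rangle}{\max\{\langle M,1-T\rangle,\ \kappa/4\}}.\tag{6}$$

It has the same augmented form as the estimator in [1]. Constraint (5) is an approximate balancing condition, as in [6]. Matching moments across folds in (4) adapts an idea of Wang and Shah [8]. The new ingredient is the choice of test vectors, which controls the product of the two errors even when neither error is small.

**Theorem 2.** *Assume B1–B4, and put $\varepsilon_n=\{\delta_n+n^{-1}\log(eK)\}\log^3n$. For every law in the model,*

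$$\mathrm E|\widehat\psi_{\rm aug}-\psi|\le C(n^{-1/2}+\varepsilon_n).$$

*For every $z\ge1$, we also have $|\widehat\psi_{\rm aug}-\psi|\le C(\sqrt{z/n}+\varepsilon_n)$ with probability at least $1-Ce^{-z}-C/n$.*

**Inference:** When $\varepsilon_n=O(n^{-1/2})$, Theorem 2 gives uniformly valid confidence intervals of length $O(n^{-1/2})$. Let $\overline\psi$ be the average of (6) over all coin tosses. By Jensen's inequality it satisfies the same bound on expected error. Averaging also removes the first-order cost of discarding observations in the classical case.

**Theorem 3.** *Assume B1–B4 with fixed classes, and suppose $\delta_n=O(n^{-\gamma_0})$ for some $\gamma_0>1/2$. We can enlarge $\delta$ and $\Phi_0$ so that $\overline\psi$ retains expected error $O(n^{-1/2})$ throughout the model and has the following property. At every law in the model for which $g$ lies in a learnable $\mathcal G_k$ and $w$ in a learnable $\mathcal W_l$, it is asymptotically linear with influence function*

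$$\frac{I(P=0)\{g(X)-\psi\}+I(S=1,A=a)\,w(X)\{Y-g(X)\}}{\Pr[P=0\mid D=1]}.\tag{7}$$

This is the influence function of the augmented estimator in [1] when the true nuisance functions are used.

**Optimality:** The critical product cannot be replaced by a quantity of smaller order.

**Theorem 4.** *Let $\kappa\le1/3$. Let $\bar d(\alpha,\beta)$ take values in $\{0,1,\dots,\infty\}$ and be nonincreasing in both arguments, and define $\bar\delta_n$ from it by (1). Over all covariate spaces and classes with $K=1$ and $d\le\bar d$,*

$$c\,(n^{-1/2}+\bar\delta_n)\le\sup R_n\le C(n^{-1/2}+\bar\delta_n\log^3n),$$

*where $c>0$ is an absolute constant.*

## EXAMPLES

**Working models that are each correct on part of the population:** Take a parametric outcome model and a parametric weight model that each shatter at most $r$ points at any scale. A logistic model with $r$ coefficients has this property, and a ratio of two logistic models has it for some finite $r$ [15, Chapter 8].

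Given regions $\mathcal X_1,\dots,\mathcal X_K$, assume that for some unknown $k$ the outcome model is correct on $\mathcal X_k$ and the weight model is correct off $\mathcal X_k$. Elsewhere each function is arbitrary. Both working models can then be globally wrong, so double robustness gives no guarantee.

A mutually shattered set has at most $r$ points on each side of the boundary. Hence $d\le2r$ and $\delta_n\le r/n$. For arbitrary regions, Theorem 1 gives error $O(\sqrt{(r\log^2n+\log K)/n})$. For nested regions, such as those defined by thresholds of gestational age, B4 holds. Theorem 2 then gives error $O(n^{-1/2})$ whenever $(r+\log K)\log^3n=O(\sqrt n)$. Ordinary double robustness is the case in which the two regions are the whole space and the empty set.

**Monotonicity in two covariates:** Let $X\in[0,1]^2$. Assume only that $g$ is nondecreasing in both coordinates, and that $w$ is nondecreasing in the first and nonincreasing in the second. Neither class is learnable: the first shatters every finite subset of the antidiagonal, and the second every finite subset of the diagonal.

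Consider a mutually shattered set. Along a chain in the partial order for $g$, consecutive levels must increase by at least $\alpha$, so the chain has at most $1/\alpha$ points. Likewise, a chain in the order for $w$ has at most $B/\beta$ points. Grouping points by their height in the first order gives at most $1/\alpha$ antichains, and each is a chain in the second order. Thus

$$d(\alpha,\beta)\le\frac B{\alpha\beta},\qquad \delta_n\le\sqrt{\frac B{2n}},\qquad R_n\le Cn^{-1/2}\log^3n.$$

If $w$ is instead assumed nondecreasing in both coordinates, both classes shatter every finite subset of the antidiagonal. For $\kappa\le1/6$, Theorem 1(ii) then shows that no uniformly consistent estimator exists.

## DISCUSSION

The obstacle to estimating the target mean is that the outcome regression and the weights may both vary freely on the same large set of covariate values. A correct parametric model for either function removes this obstacle, which explains double robustness. The examples show that much weaker assumptions can remove it too.

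Our results have limitations. They require bounded outcomes and weights. The estimators involve combinatorial searches and large constants, so they establish statistical possibility rather than a procedure ready for a trial the size of NEST. The characterization in Theorem 1 holds for each list of classes, but the optimality in Theorem 4 is a worst case over classes with a given dimension. Special structure, such as smoothness, can permit faster rates [5]. We have not determined whether B4 or the logarithmic factor can be removed from Theorem 2.

## APPENDIX A: SHORT DESCRIPTIONS OF A PAIR OF FUNCTIONS

Fix $x_1,\dots,x_m$ with $m\le n$. A *sketch* of $(g,w)$ at scales $(\alpha,\beta)$ names one of the two functions at each index $i$ and gives a closed interval containing its value at $x_i$. The interval has a nonnegative left endpoint, and length at most $2\alpha$ for $g$ or $2\beta$ for $w$.

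**Lemma 1.** *Let $\alpha,\beta\in[1/n,1]$ and $d=d(\alpha,\beta)<\infty$. Each pair in $\mathcal G_k\times\mathcal W_k$ can be assigned a sketch so that at most $\exp(Cd\log^2n)$ distinct sketches occur.*

The proof adapts the method of counting shattered sets in [14, 16] to two classes.

*Proof.* Divide the ranges of the two classes into half-open cells of lengths $\alpha$ and $\beta$, starting at zero. A *configuration* is an index set $I$ with levels $r_i\in\alpha\mathbb Z\cap[0,1]$ and $s_i\in\beta\mathbb Z\cap[0,B]$ for $i\in I$. A pair of subclasses $(\mathcal G',\mathcal W')$ *supports* it if the two subclasses shatter $I$ at their respective scales and levels.

Let $Z_i(\mathcal G',\mathcal W')$ count the supported configurations with $I\subseteq\{i,\dots,m\}$. Nonempty subclasses support the empty configuration, so their count is at least one. A shattered index set cannot repeat a covariate value. Hence the initial count is at most $(1+Cn^3)^d$.

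Process the indices in order, starting with the full classes. At index $i$, let $Z=Z_i(\mathcal G',\mathcal W')$. Call an outcome cell *heavy* if restricting $\mathcal G'$ to functions whose value at $x_i$ is in that cell leaves $Z_{i+1}>3Z/4$. Define heavy weight cells in the same way.

We claim that there cannot be both two nonadjacent heavy outcome cells and two nonadjacent heavy weight cells. Suppose there were. The four restrictions give four subfamilies of the $Z':=Z_{i+1}(\mathcal G',\mathcal W')\le Z$ configurations on later indices, each of size greater than $3Z/4$. Their intersection has more than

$$Z'-4(Z'-3Z/4)=3Z-3Z'$$

members. Each member extends to a supported configuration containing $i$, by taking as levels the right endpoints of the two lower cells. Thus $Z>Z'+3Z-3Z'\ge Z$, a contradiction.

So, for at least one of the two classes, all heavy cells lie within two adjacent cells. Name that function, preferring $g$ if both qualify. If its true value is in a heavy cell, record the closure of the union of the heavy cells and leave the subclasses unchanged. Otherwise make a *correction*: record the closure of the true cell and restrict the named subclass to that cell.

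The count never increases, and each correction multiplies it by at most $3/4$. It stays at least one because the true pair is retained. There are therefore at most $Cd\log n$ corrections. Their positions and cells determine the whole sketch, and each has at most $Cn^2$ possibilities. This proves the bound. ∎

We will repeatedly use Hoeffding's inequality. If the $\xi_i$ are independent, centered, and bounded in absolute value by $b$, then for fixed $\phi$,

$$\Pr\left[|\langle\phi,\xi\rangle|>s\|\phi\|\right]\le2e^{-ns^2/(2b^2)}.\tag{8}$$

The quantities $\langle1,1-T\rangle$ and $\langle M,1-T\rangle$ are averages of $n$ bounded independent terms with mean at least $\kappa/2$. Each is therefore at least $\kappa/4$ except with probability at most $C/n$.

## APPENDIX B: PROOF OF THEOREM 1(i)

We may assume $d(\epsilon,\epsilon)<\infty$. Condition on which individuals are kept and on their covariates. Let $\Sigma$ contain the sketches from Lemma 1 at scales $(\epsilon,\epsilon)$, over all $k$.

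For a sketch $\sigma$, let $U$ be the indices at which $g$ is named and $V$ the others. Let $\tilde g$ and $\tilde w$ be the left endpoints of its intervals on $U$ and $V$, respectively, and zero elsewhere. Define

$$\theta(\sigma)=\langle1-T,\tilde g\rangle+\langle TY,\tilde w\rangle.$$

Let $\Phi$ consist, over all $\sigma,\sigma'\in\Sigma$, of the vectors

$$\tilde g,\qquad \tilde w,\qquad \operatorname{sign}(\tilde g-\tilde g')1_{U\cap U'},\qquad \operatorname{sign}(\tilde w-\tilde w')1_{V\cap V'}.$$

Let $\tau$ be a sufficiently large constant times the bracket in Theorem 1(i). Accept $\sigma$ if, for all $\phi\in\Phi$,

$$|\langle\phi1_U,T(Y-\tilde g)\rangle|\le\tau,\qquad|\langle\phi1_V,1-T-T\tilde w\rangle|\le\tau.$$

Report $\theta(\sigma')/\max\{\langle1,1-T\rangle,\kappa/4\}$ for any accepted $\sigma'$, or $1/2$ if there is none.

Now let $\sigma$ be the sketch of the true pair. It is fixed under our conditioning. The variables $T(Y-g)$, $1-T-Tw$, and $TwY-(1-T)g$ are conditionally centered, and $\langle1-T,g-\psi\rangle$ is unconditionally an average of centered independent terms. By (8), Lemma 1, and a union bound, the following hold with probability at least $1-C/n$:

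- $\sigma$ is accepted;
- $|\theta(\sigma)-\psi\langle1,1-T\rangle|\le\tau$;
- $\langle|\tilde g-\tilde g'|1_{U\cap U'},\,1-T-Tw\rangle\le\tau$ for every $\sigma'\in\Sigma$.

For accepted $\sigma'$, split $\theta(\sigma)-\theta(\sigma')$ over the four intersections. The contribution of $U\cap V'$ is

$$\langle\tilde g1_{V'},1-T-T\tilde w'\rangle-\langle\tilde w'1_U,T(Y-\tilde g)\rangle,$$

which has absolute value at most $2\tau$. The set $V\cap U'$ is symmetric.

On $V\cap V'$, the sign test gives $\langle T1_{V\cap V'},|\tilde w-\tilde w'|\rangle\le2\tau$, which bounds that contribution. On $U\cap U'$, the sign test gives $\langle T1_{U\cap U'},|\tilde g-\tilde g'|\rangle\le2\tau$. The third statement above then bounds that contribution by $(2B+1)\tau$.

The error is thus at most $C\tau$ with probability at least $1-C/n$. The estimator is bounded, so the expected error is at most $C\tau$. ∎

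## APPENDIX C: PROOF OF THEOREM 2

**The scales:** Suppose $\alpha,\beta\le1$ and $\alpha\beta=\delta$. Dividing both scales by $2\log n$ leaves their product above $\delta_n$, by (2). Definition (1) and monotonicity of $d$ give

$$d(\alpha,\beta)\log^2n\le n\max(\alpha,\beta)^2.\tag{9}$$

Also, $n\delta\ge8\log(eK)\log^2n$. In particular, all scales below are at least $1/n$, and $J\le\log n$.

**The test vectors:** Take any $k$, any $g,u\in\mathcal G_k$, and any $w,v\in\mathcal W_k$. Write $\Delta=u-g$ and $\Gamma=v-w$. At given scales, consider the sketches of $(g,w)$, $(g,v)$, $(u,w)$, and $(u,v)$.

Call $i$ an *outcome index* if these sketches supply intervals for both $g_i$ and $u_i$, and a *weight index* otherwise. At a weight index, one of $g,u$ received no interval, so its two sketches supply intervals for both $w_i$ and $v_i$. When a function receives two intervals, use the first.

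The sketches thus place $\Delta$ in an interval of length at most $4\alpha$ at each outcome index, and $\Gamma$ in an interval of length at most $4\beta$ at each weight index. The *shrunk value* is the point of that interval closest to zero. A vector $\phi$ whose entries are shrunk values of $\Delta$ or zeros satisfies $|\phi|\le|\Delta|$ and $\phi^2\le\phi\Delta$. The same holds for $\Gamma$.

Let $U_0$ and $V_0$ be the outcome and weight indices at scales $(t_0,t_0)$. For $j\ge1$, let $U_j$ contain the members of $U_{j-1}$ that are outcome indices at scales $(\delta/t_j,t_j)$. At those scales, let $\Delta_j$ be the shrunk values on $U_j$, for $j\ge0$, and let $\Gamma_j^*$ be the shrunk values on $U_{j-1}\setminus U_j$, for $j\ge1$. Both are zero elsewhere. Then

$$|\Delta-\Delta_j|\le4\delta/t_j\ \text{ on }U_j,\qquad|\Gamma-\Gamma_j^*|\le4t_j\ \text{ on }U_{j-1}\setminus U_j.\tag{10}$$

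Define $V_j,\Gamma_j,\Delta_j^*$ by exchanging the two roles and using scales $(t_j,\delta/t_j)$. Ranging over all $k$ and all quadruples, form these families:

- $\Phi_0$ contains $\Delta_0$ and $\Gamma_0$.
- $\Phi_j$, for $j\ge1$, contains $(\Delta_j-\Delta_{j-1})1_{U_j}$, $(\Gamma_j-\Gamma_{j-1})1_{V_j}$, $\Delta_j^*$, and $\Gamma_j^*$.
- $\mathcal H$ contains the all-ones vector and each vector $\tilde g$ that equals the left endpoint of the interval for $g$ on $U_0$ and zero elsewhere.

Entries of vectors in $\Phi_j$ are at most $2B$ in absolute value, and those in $\mathcal H$ lie in $[0,1]$. Each listed vector at level $j$ is determined by $k$ and at most eight sketches at each level $l\le j$. By Lemma 1 and (9),

$$\log|\Phi_j|\le\log(4K)+C\sum_{l\le j}nt_l^2\le Cnt_j^2,\qquad\log|\mathcal H|\le Cnt_0^2.$$

**A high-probability event:** From now on, $(g,w)\in\mathcal G_k\times\mathcal W_k$ is the true pair and $w',u,v$ are the fitted functions. Choose $\lambda$ large enough, depending only on $B$. By (8) and a union bound, with probability at least $1-C\sum_je^{-nt_j^2}\ge1-C/n$, each of

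$$\begin{gathered}\langle\phi h,LT-M\pi\rangle,\qquad\langle\phi,LTY-M\pi g\rangle,\qquad\langle\phi,M(1-T-Tw)\rangle,\\ \langle\phi^2,MT-\pi\rangle,\qquad\langle\phi\Delta,M(T-\pi)\rangle\end{gathered}\tag{11}$$

has absolute value at most $\lambda t_j\|\phi\|$, for all $j$, $\phi\in\Phi_j$, and $h\in\mathcal H$. For the first four quantities, we condition on the kept covariates. For the fifth, we also condition on the fold labels and the learning-fold data, which fixes $\Delta$. We work on this event until the final step.

Because $\pi\ge1/(1+B)$, the fourth bound shows that, for $\phi\in\Phi_j$,

$$\langle\phi^2,MT\rangle\le Ct_j\|\phi\|\quad\Longrightarrow\quad\|\phi\|\le(1+B)(C+\lambda)t_j.\tag{12}$$

**The pilot weights:** The true $w$ satisfies (3) and (5). By B4, both $w'$ and $v$ belong to $\mathcal W_k$. Put $\pi'=1/(1+w')$ and

$$\rho=\pi-\pi'=(w'-w)\pi\pi'.$$

Subtracting the two instances of (3) gives $|\langle\phi h,M\rho\rangle|\le2\lambda t_j\|\phi\|$. We extend this to every $f\in\mathcal G_k$:

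$$|\langle\phi f,M\rho\rangle|\le\lambda_1t_j\|\phi\|\qquad(\phi\in\Phi_j),\tag{13}$$

where $\lambda_1$ depends only on $B$.

To prove (13), use the level-zero objects $U_0,V_0,\Gamma_0,\tilde f$ of the quadruple $(f,f,w,w')$. Since $\Gamma_0$ shrinks $w'-w$,

$$\langle\Gamma_0^2,MT\rangle\le(1+B)^2\langle\Gamma_0,M\rho\rangle\le Ct_0\|\Gamma_0\|.$$

By (12), $\|\Gamma_0\|\le Ct_0$. Hence $\|\rho1_{V_0}\|\le\|\Gamma_0\|+4t_0\le Ct_0$. Now write

$$f=\tilde f+(f-\tilde f)1_{U_0}+f1_{V_0}.$$

The first part contributes at most $2\lambda t_j\|\phi\|$ to (13), because $\tilde f\in\mathcal H$. The second contributes at most $4t_0\|\phi\|$. The third contributes at most $2\|\phi\|\,\|\rho1_{V_0}\|$. This proves (13). Set $\lambda'=\lambda+\lambda_1$.

**Near-orthogonality of the errors:** We have

$$LTY-M\pi'g=(LTY-M\pi g)+M\rho g.$$

By (11) and (13), the true $g$ satisfies (4), so $u\in\mathcal G_k$. Next,

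$$MT\Delta=(M\pi'u-LTY)+(LTY-M\pi g)+M\rho u+M(T-\pi)\Delta,$$

$$MT\Gamma=M(1-T-Tw)-M(1-T-Tv).$$

Applying (4), (5), (11), and (13) with $f=u$, we obtain

$$|\langle\phi,MT\Delta\rangle|+|\langle\phi,MT\Gamma\rangle|\le Ct_j\|\phi\|\qquad(\phi\in\Phi_j).\tag{14}$$

Consider now the vectors built from $(g,u,w,v)$. The property of shrunk values, together with (12) and (14), gives

$$\|\Delta_0\|+\|\Gamma_0\|\le Ct_0,\qquad\|\Delta_j^*\|+\|\Gamma_j^*\|\le Ct_j.\tag{15}$$

**The product of the errors:** We use the telescoping identity

$$\Delta1_{U_0}=\Delta_0+\sum_{j=1}^J(\Delta_j-\Delta_{j-1})1_{U_j}+\sum_{j=1}^J(\Delta-\Delta_{j-1})1_{U_{j-1}\setminus U_j}+(\Delta-\Delta_J)1_{U_J}.$$

The inner product of each term with $MT\Gamma$ is at most $C\delta$ in absolute value:

- For $\Delta_0$, (14) and (15) give $Ct_0^2=C\delta$.
- The $j$th term of the first sum belongs to $\Phi_j$, and by (10) its entries are at most $12\delta/t_j$ in absolute value. Thus (14) gives $C\delta$.
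- For the $j$th term of the second sum, (10) and (15) give $2(8\delta/t_j)(\|\Gamma_j^*\|+4t_j)\le C\delta$.
- Since $t_J=1$, the last term contributes at most $8B\delta$.

The argument on $V_0$ is the same, with $\Delta$ and $\Gamma$ exchanged. Therefore

$$|\langle MT,\Delta\Gamma\rangle|\le C(J+1)\delta\le C\delta\log n.\tag{16}$$

**The estimator:** When its denominator is not truncated, (6) satisfies

$$\begin{aligned}\langle M,1-T\rangle(\widehat\psi_{\rm aug}-\psi)={}&\langle M(1-T),g-\psi\rangle+\langle M(1-T-Tw),\Delta\rangle\\&+\langle MTv,Y-g\rangle-\langle MT,\Delta\Gamma\rangle.\end{aligned}\tag{17}$$

Each of the first three terms is an average of bounded, independent, centered variables. For the first, this holds unconditionally. For the second, it holds given the kept covariates, the folds, and the learning-fold data. For the third, it holds given the kept covariates, the folds, and all values of $T$.

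Each of these terms therefore has expected absolute value at most $Cn^{-1/2}$, and exceeds $C\sqrt{z/n}$ with probability at most $2e^{-z}$. By (16) and the choice of $\delta$, the last term is at most $C\varepsilon_n$ outside an event of probability $C/n$. The denominator is at least $\kappa/4$ outside another such event, and the estimator is always bounded. Both claims follow. ∎

## APPENDIX D: PROOF OF THEOREM 3

Choose $1/2<\gamma<\min(\gamma_0,1)$ and take $\delta$ to be a power of $1/4$ of order $n^{-\gamma}$. For large $n$, (2) holds and $\delta\log n=o(n^{-1/2})$.

We use the following result of [14]. For a bounded learnable class and fixed $\eta>0$, its restriction to any $n$ points has an $\eta$-cover in the maximum norm with logarithmic size $O(\log^2n)$.

Let $\eta_n\to0$ slowly. For each learnable class in the two lists, such a cover places the difference of any two members in coordinatewise intervals of length $4\eta_n$. Add the resulting vectors of shrunk values to $\Phi_0$. If $\eta_n$ decreases slowly enough, at most $e^{n\delta}$ vectors are added. Appendix C then applies unchanged and gives expected error $O(n^{-1/2})$.

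At a law of the stated kind, the true $g$ and $w$ are feasible on the event (11). The smallest-class rule therefore puts $u$ and $v$ in the corresponding learnable classes. Applying (12) and (14) to the added vectors gives

$$\|\Delta\|+\|\Gamma\|\le C(t_0+\eta_n).$$

Since both errors are bounded, $\mathrm E\|\Delta\|^2+\mathrm E\|\Gamma\|^2\to0$.

The conditioning arguments after (17) now show that $\langle M(1-T-Tw),\Delta\rangle$ and $\langle MT\Gamma,Y-g\rangle$ have second moments $o(1/n)$. Replacing the denominator by its mean in the leading term costs $O(1/n)$ in expected absolute value. Consequently,

$$\widehat\psi_{\rm aug}-\psi=\frac{2\langle M,\ (1-T)(g-\psi)+Tw(Y-g)\rangle}{\Pr[P=0\mid D=1]}+r_n,\qquad\mathrm E|r_n|=o(n^{-1/2}).$$

Averaging over the coins turns the leading term into the sample mean of (7). By Jensen's inequality, the averaged remainder still has expected absolute value $o(n^{-1/2})$. ∎

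## APPENDIX E: LOWER BOUNDS

We use the method of two priors [17, Chapter 2]. If the values of $\psi$ under two priors are separated by at least $s$, and the induced laws of the sample have total variation distance $\mathrm{TV}$, then $R_n\ge s(1-\mathrm{TV})/2$.

**A family of laws:** On a finite covariate set, give each $x$ masses proportional to

$$\nu,\qquad1-\nu,\qquad w(x)/2-\nu$$

in the cells $(P,S)=(0,1),(1,1),(0,0)$, respectively. Here $\nu$ is any constant making all masses nonnegative. In the trial, assign treatment $a$ with probability $1/2$. Given $X$, let $Y^a$ be Bernoulli with mean $g(X)$, independently of $(P,S,A)$, and let the other counterfactual outcome be zero. The identifiability conditions hold, the nuisance functions are $g$ and $w$, and

$$\psi=\frac{\sum_xw(x)g(x)}{\sum_xw(x)}.$$

Shattering specifies only inequalities, so we first extract nearly exact values.

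**Lemma 2.** *Consider a class with range $[0,b]$, and fix $m\ge1$ and $\eta>0$. Every sufficiently large $\alpha$-shattered set contains $m$ points with the following property. For some $c_0,c_1\in[0,b]$ with $c_1-c_0\ge\alpha-\eta$, every assignment of $c_0$ and $c_1$ to these points is matched within $\eta$ by a member of the class.*

*Proof.* Divide $[0,b]$ into $\ell$ cells of length at most $\eta$. Pass to a large subset whose shattering levels lie in one cell, and order it. Put $s=2m\ell^2$. For each increasing $s$-tuple, choose a function that is low at odd positions and high at even positions. Color the tuple by the list of cells containing these $s$ values. Ramsey's theorem gives $(m+1)(s+1)$ points whose $s$-tuples all have the same color.

Among the $m\ell^2$ consecutive odd–even pairs of positions in this color, some $m$ show the same two cells $I_0,I_1$. Put $c_0=\inf I_0$ and $c_1=\sup I_1$. The levels differ by at most $\eta$, so $c_1-c_0\ge\alpha-\eta$.

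Select the points of ranks $s+1,2(s+1),\dots,m(s+1)$. At least $s$ unused points lie before, between, and after them. We can therefore complete them to an $s$-tuple in which the $i$th selected point occupies either position of the $i$th selected pair, as desired. The function chosen for that tuple matches the assignment. ∎

**Proof of Theorem 1(ii):** The construction follows the idea of Robins and Ritov [3]. Some $k$ has infinite mutual dimension at $(\alpha,\beta)$. Apply Lemma 2 to $\mathcal G_k$, and then to $\mathcal W_k$ on the resulting set. For any $m$ and small $\eta$, this gives $2m$ points, outcome values $g_1-g_0\ge\alpha-\eta$, and weight values $w_1-w_0\ge\beta-\eta$, with every assignment matched within $\eta$.

First treat the assignments as exact, and take $\nu=0$. (If the weights are bounded away from zero, a small positive $\nu$ works equally well.) Group the points into $m$ pairs. In each pair, an independent fair coin decides which point gets $w_1$; the other gets $w_0$. Under the first prior, $g_1$ accompanies $w_1$ and $g_0$ accompanies $w_0$. Under the second, the outcome values are exchanged. The two values of $\psi$ differ by

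$$\frac{(g_1-g_0)(w_1-w_0)}{w_0+w_1}\ge\frac{(\alpha-\eta)(\beta-\eta)}{2B}.$$

Each pair has probability $1/m$, whatever the coins show. The normalizing constant is fixed, and the probability of any single observation depends on $g(x)$ or on $w(x)$, but not on both. Its average over the pair's coin is therefore the same under both priors. The two sample laws agree whenever no pair is sampled twice, so $\mathrm{TV}\le n^2/(2m)$.

Replacing the assignments by members of the classes changes each sample law by $O(n\eta)$ in total variation, and changes $\psi$ by $O(\eta/\beta)$. The average weight is at least $\beta/2-O(\eta)$, so $\Pr[P=0\mid D=1]\ge\beta/6$ for small $\eta$. Letting $m\to\infty$ and $\eta\to0$ proves the bound. ∎

**Proof of Theorem 4:** Theorem 2 gives the upper bound. For the $n^{-1/2}$ lower bound, take binary $X$ and the singleton classes $g(x)=x$ and $w=1$. Then $d=0$, and the model contains the problem of estimating an unrestricted Bernoulli mean.

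For the other term, take $(\alpha,\beta)$ with $\bar d(\alpha,\beta)\ge2nt^2$, where $t=\max(\alpha,\beta)$. Put $q=\lceil2nt^2\rceil$ and $m=2^q-1$. On $\{-1,1\}^m$, let

$$\mathcal G=\{\tfrac12\}\cup\{\tfrac12+\tfrac{\alpha x_j}2:j\le m\},\qquad\mathcal W=\{1\}\cup\{1+\tfrac{\beta x_j}2:j\le m\}.$$

Each class has $2^q$ members, so the mutual dimension is at most $q$. It is zero if the first scale exceeds $\alpha$ or the second exceeds $\beta$. By monotonicity, it is bounded by $\bar d$ at all scales.

Use the laws above with $\nu=1/8$, so that $\Pr[P=0\mid D=1]=4/11$. The null law uses the two constant functions and has $\psi=1/2$. Alternative $j$ uses the two functions indexed by $j$ and has $\psi=1/2+\alpha\beta/4$.

For one observation, the likelihood ratio of alternative $j$ is $1+X_jH$. Here $H=2\beta/3$ if $S=0$, $H=\alpha(2Y-1)$ if $S=1$ and $A=a$, and $H=0$ otherwise. Under the null, $X$ is uniform and independent of $H$, and $|H|\le t$. The uniform mixture of alternatives therefore has chi-squared divergence

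$$\frac{(1+\mathrm EH^2)^n-1}{m}\le\frac{e^{nt^2}-1}{2^q-1}\le1$$

from the null. Hence $\mathrm{TV}\le1/2$ and $R_n\ge\alpha\beta/16$. Taking the supremum over $(\alpha,\beta)$ completes the proof. ∎
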